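# The Sharp Regret Constant of ESCB in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial bandits with semi-bandit feedback, $d$ independent Bernoulli basic actions, and arms of size $m$. Combes, Talebi, Proutiere and Lelarge proved that their algorithm ESCB has regret $O(d\sqrt m\,\Delta_{\min}^{-1}\log T)$, and later work reduced $\sqrt m$ to a power of $\log m$. We show that the unmodified algorithm pays no such factor, and we find its exact worst-case constant. The KL version of ESCB has regret at most $(1+o(1))\frac{(d-m)\Delta_{\min}}{m^2J(\Delta_{\min}/m)}\log T$, where $J$ is the best possible function in Pinsker's inequality. When $m$ divides $d$, no uniformly good algorithm has a smaller worst-case constant, whatever the gap. We also give a variance-adaptive finite-time bound. For the version with explicit indexes, we determine the limiting sample counts and the tight ratio to the problem-specific lower bound.

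## 1 Introduction

In a combinatorial multi-armed bandit problem, a learner repeatedly picks an arm made of $m$ out of $d$ basic actions and earns the sum of their rewards. Matchings and spanning trees are standard examples. Under semi-bandit feedback, the learner sees the reward of each selected basic action. There may be exponentially many arms, but they share only $d$ parameters. The central question is how regret depends on $d$, on $m$, and on the gaps between arms.

For independent Bernoulli rewards, Combes et al. [1] introduced ESCB in two versions. ESCB-1 uses a KL index and ESCB-2 uses an explicit one. Their main result [1, Theorem 5] bounds the regret of both by
$$16\,d\sqrt m\,\Delta_{\min}^{-1}(\log T+4m\log\log T)+4dm^3\Delta_{\min}^{-2}+C'_m. \tag{1}$$
They also gave an instance with lower bound $(d-m)\log T/(4\Delta_{\min})$, and left open the gap between the two bounds. This paper closes that gap for the same algorithms, including the leading constant.

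Earlier analyses of ESCB use the fact that a selected arm has a large index. We also use the fact that, in suitable earlier rounds, *every* arm had a small index. Comparing the two facts controls the increments of the sample counts.

## 2 Contribution and Related Work

Let $M^\star$ be the optimal arm and $\theta_i$ the mean of basic action $i$. For $i\notin M^\star$, let $\Delta_i$ be the smallest gap of an arm containing $i$. Sums in this section run over $i\notin M^\star$.

**Contribution.** (a) We prove a finite-time bound for both versions whose leading term is $O(\sum_i\Delta_i^{-1}\log T)$ (Theorem 1). For ESCB-1 it also adapts to the variances. The terms $dm^3\Delta_{\min}^{-2}$ and $C'_m$ of (1) no longer appear.

(b) Our main result bounds the regret of ESCB-1 by the value of a program obtained by reversing the constraints of the lower bound (Theorem 2). This gives the exact worst-case constant for every gap when $m$ divides $d$, and shows that ESCB-1 attains it (Corollary 1).

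(c) For ESCB-2 we obtain the leading term $\sum_i(2\Delta_i)^{-1}\log T$ in finite time, and identify the limiting sample counts (Theorem 3). Up to the loss in Pinsker's inequality, its regret is within a factor $\sqrt m$ of the problem-specific lower bound, and this factor is exact (Corollary 2).

**Related work.** With arbitrarily correlated rewards, the optimal order is $dm\Delta_{\min}^{-1}\log T$ [2]. With independent rewards, Degenne and Perchet [3] replaced the factor $\sqrt m$ in (1) by $\log^2m$; see [4] for the statement for ESCB. A finer counting argument gives $\log m$, and has been used for Thompson sampling [5, 6]. The variance-adaptive bounds of [8, 9] carry a factor $\log^2m$.

Wagenmaker et al. [7] reached the order $d\Delta_{\min}^{-1}\log T$ with RegretMED, an algorithm based on experimental design. Their leading term has an unspecified constant and does not adapt to individual gaps or variances. They also showed that optimism can lose a factor of order $\sqrt m$, and Corollary 2 gives the converse for ESCB-2. Table 1 compares these bounds.

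Algorithms that solve the lower-bound program online are asymptotically optimal on each instance, under their respective assumptions [10, 11, 12]. We do not claim this stronger property for ESCB. Those papers do not determine the worst-case value of the program, which Corollary 1 provides.

Two of our tools are classical. Differentiating a fluid limit is a standard device in queueing theory [15]. The logarithmic potential behind Theorem 3 comes from D-optimal design [14], which Liu et al. [13] have related to LinUCB in a regime of vanishing gaps.

| Algorithm | Coefficient of $\log T$ |
|---|---|
| ESCB [1] | $16\,d\sqrt m/\Delta_{\min}$ |
| ESCB [3, 4] | $O(d\log^2m/\Delta_{\min})$ |
| Thompson sampling [5] | $O(\log m\sum_i1/\Delta_i)$ |
| RegretMED [7] | $O(d/\Delta_{\min})$ |
| **ESCB-2 (Theorem 3)** | $\sum_i1/(2\Delta_i)$ |
| **ESCB-1 (Theorem 2)** | $\sum_i\Delta_i/(m^2J(\Delta_i/m))$ |
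| Worst-case lower bound (Proposition 1) | $(d-m)\Delta_{\min}/(m^2J(\Delta_{\min}/m))$ |

*Table 1: Explicit regret bounds for independent rewards. The function $J(\delta)\ge2\delta^2$ is defined in (3).*

## 3 Models and Objectives

The set of arms $\mathcal M$ consists of at least two subsets of $[d]$. Each has size $m$, and together they cover $[d]$. The rewards of basic action $i$ are Bernoulli with mean $\theta_i\in[0,1]$, independently across actions and rounds. In round $n$ the learner selects $M(n)\in\mathcal M$ and observes the rewards of its elements.

Write $\mu_M=\sum_{i\in M}\theta_i$. As in [1], the optimal arm $M^\star$ is assumed unique, and its mean is $\mu^\star$. Let $\Delta_M=\mu^\star-\mu_M$, with extreme values $\Delta_{\min}$ and $\Delta_{\max}$ over $M\ne M^\star$. Put
$$N=[d]\setminus M^\star,\qquad M^\circ=M\setminus M^\star,\qquad \Delta_i=\min_{M\ni i}\Delta_M\quad(i\in N).$$
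The regret is $R(T)=\mathbb E\sum_{n\le T}\Delta_{M(n)}$. We write $\mathrm{kl}$ for the Bernoulli KL divergence, with $\mathrm{kl}(p,q)=\infty$ for $q>1$ and $0\cdot\infty=0$.

Let $t_i(n)$ and $\hat\theta_i(n)$ be the number and the average of the samples of $i$ collected before round $n$. Let $f(n)=\log n+4m\log\log n$ for $n\ge3$, and $f(1)=f(2)=f(3)$. The indexes of [1] are
$$b_M(n)=\max\Big\{\sum_{i\in M}q_i:\ q\in[0,1]^M,\ \sum_{i\in M}t_i(n)\,\mathrm{kl}(\hat\theta_i(n),q_i)\le f(n)\Big\},$$
$$c_M(n)=\sum_{i\in M}\hat\theta_i(n)+\sqrt{f(n)}\,\sigma_M(n),\qquad\text{where}\quad\sigma_S(n)^2=\sum_{i\in S}\frac1{2t_i(n)}.$$
Here $c_M(n)=\infty$ if some element of $M$ has not been sampled. ESCB selects any arm maximizing $\xi_M(n)$, where $\xi=b$ for ESCB-1 and $\xi=c$ for ESCB-2.

Throughout, $T\ge3$, the letter $C$ denotes universal constants, and
$$\Lambda=m\log(ed\log T)+\log(m/\Delta_{\min}).$$

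## 4 Regret of ESCB under Semi-bandit Feedback

### 4.1 Regret Lower Bound

For $x=(x_M)_{M\ne M^\star}\ge0$ and $i\in N$, let $w_i(x)=\sum_{M\ni i}x_M$. An algorithm is *uniformly good* if its regret is $o(T^\alpha)$ for every $\alpha>0$ and every $\theta$. By [1, Theorem 1], such an algorithm satisfies $\liminf R(T)/\log T\ge c(\theta)$, where
$$c(\theta)=\inf_{x\ge0}\sum_Mx_M\Delta_M\quad\text{s.t.}\quad\sum_{i\in N}w_i(x)\,\mathrm{kl}(\theta_i,\lambda_i)\ge1. \tag{2}$$
The constraint ranges over all $\lambda\in[0,1]^d$ that agree with $\theta$ on $M^\star$ and make some arm strictly better than $M^\star$.

Define
$$J(\delta)=\min_{0\le p\le1-\delta}\mathrm{kl}(p,p+\delta),\qquad\Gamma(\Delta)=\frac{\Delta}{m^2J(\Delta/m)}. \tag{3}$$
Pinsker's inequality gives $\Gamma(\Delta)\le1/(2\Delta)$, and the ratio of the two sides tends to $1$ as $\Delta/m\to0$. The next statement is the disjoint-path example of [1, 2] with optimized means.

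**Proposition 1.** *Let $m$ divide $d$, with $d\ge2m$, and let $0<\Delta<m$. There is an instance with $\Delta_{\min}=\Delta$ and $c(\theta)\ge(d-m)\Gamma(\Delta)$.*

### 4.2 Finite-time Analysis

For $i\in N$, set
$$\kappa_i=\frac{(1-\theta_i)\min\{1,\theta_i+\Delta_i\}}{\Delta_i}\ \text{ for ESCB-1},\qquad\kappa_i=\frac1{\Delta_i}\ \text{ for ESCB-2}.$$

**Theorem 1.** *Under ESCB-1 or ESCB-2, for all $T\ge3$,*
$$R(T)\le C\Big(\log T\sum_{i\in N}\kappa_i+\frac{d\Lambda\log(2m)}{\Delta_{\min}}+d\Delta_{\max}\Big).$$

For ESCB-1, $\kappa_i\le\min\{1/\Delta_i,\ 1+\theta_i(1-\theta_i)/\Delta_i\}$. Its leading term therefore adapts to the variances with no factor depending on $m$.

### 4.3 The Sharp Constant of ESCB-1

For $M\ne M^\star$ and a vector $w$ that is positive on $M^\circ$, let
$$I_M(w)=\inf\Big\{\sum_{i\in M^\circ}w_i\,\mathrm{kl}(\theta_i,q_i):\ q\in[0,1]^{M^\circ},\ \sum_{i\in M^\circ}(q_i-\theta_i)\ge\Delta_M\Big\}.$$
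This is the evidence against $M$ provided by sample counts $w$. Program (2) seeks the cheapest allocation that gathers enough evidence against every arm. We consider instead the most expensive allocation that gathers no excess evidence against any arm it uses:
$$\bar c(\theta)=\sup_{x\ge0}\sum_Mx_M\Delta_M\quad\text{s.t.}\quad I_M(w(x))\le1\ \text{ whenever }x_M>0. \tag{4}$$
Also define
$$K_i=\frac1{\Delta_i}\sup_{0<\delta\le\Delta_i}\frac{\delta^2}{\mathrm{kl}(\theta_i,\theta_i+\delta)}\le\frac1{2\Delta_i}.$$

**Theorem 2.** *On every instance, ESCB-1 satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\bar c(\theta)\le\min\Big\{\sum_{i\in N}K_i,\ \sum_{i\in N}\Gamma(\Delta_i)\Big\}.$$

Since $\mathrm{kl}(p,p+\delta)/\delta^2=\int_0^1\frac{s\,ds}{(p+s\delta)(1-p-s\delta)}$, we have $K_i=\Delta_i/\mathrm{kl}(\theta_i,\theta_i+\Delta_i)$ whenever $\theta_i+\Delta_i\le1/2$. In that range, the first sum is the Lai–Robbins constant [18] of $d-m$ unrelated arms, however the elements of $\mathcal M$ overlap. The second sum matches Proposition 1.

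**Corollary 1.** *Let $d,m,\Delta$ be as in Proposition 1. Over all instances $(\mathcal M,\theta)$ with these dimensions and $\Delta_{\min}\ge\Delta$,*
$$\sup\,c(\theta)=\sup\,\limsup_{T\to\infty}\frac{R^{\text{ESCB-1}}(T)}{\log T}=(d-m)\,\Gamma(\Delta).$$
*Thus ESCB-1 has the smallest worst-case constant among all uniformly good algorithms.*

### 4.4 The Sample Counts of ESCB-2

Let $u$ be the unique solution of
$$\max_{u>0}\sum_{i\in N}\log u_i\quad\text{s.t.}\quad\sum_{i\in M^\circ}u_i\le\Delta_M^2\quad\forall M\ne M^\star. \tag{5}$$
Let $\gamma_M=\Delta_M^2-\sum_{i\in M^\circ}u_i\ge0$ be the slack of arm $M$. Put $G(T)=\Lambda^{1/2}(\log T)^{3/4}+\Lambda^2$, which is $o(\log T)$.

**Theorem 3.** *Under ESCB-2, for all $T\ge3$,*
$$\mathbb E\Big[\sum_{n<T}\gamma_{M(n)}+\sum_{i\in N}\Big|u_it_i(T)-\frac{\log T}2\Big|\Big]\le C\,d\,G(T), \tag{6}$$
$$R(T)\le\sum_{i\in N}\frac{\log T}{2\Delta_i}+\frac{C\,d\,G(T)}{\Delta_{\min}}. \tag{7}$$

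The factor $\sqrt m$ of (1) does have a role: it appears when the benchmark $d/\Delta_{\min}$ is replaced by $c(\theta)$.

**Corollary 2.** *Suppose $0<\theta_i<1-\Delta_i$ for all $i\in N$, and let*
$$\rho=\max_{i\in N}\ \sup_{0<\delta\le\Delta_i}\frac{\mathrm{kl}(\theta_i,\theta_i+\delta)}{2\delta^2}.$$
*Then ESCB-2 satisfies $\limsup R(T)/\log T\le\rho\sqrt m\,c(\theta)$. For every $m\ge2$, the ratio of the two sides can be arbitrarily close to $1$.*

## 5 Conclusion

ESCB pays no factor of $m$ in its leading term. Its KL version attains the exact worst-case constant for independent Bernoulli rewards whenever $m$ divides $d$. We have not optimized the universal constants, and the computational cost of ESCB is unchanged. Theorem 2 is asymptotic, and a version with an explicit remainder as in (7) remains open.

---

# Supplementary Materials and Proofs

## A Regret Lower Bound

### A.1 Proof of Proposition 1

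Let $\delta=\Delta/m$, and let $p$ attain $J(\delta)$. Since $J(\delta)<\infty$, we have $p+\delta<1$. Take $d/m$ disjoint arms. Give mean $p+\delta$ to the elements of one arm, and mean $p$ to all other actions.

For a suboptimal arm $M$, raise the means on $M$ to $p+\delta+\eta$ and let $\eta\downarrow0$ in (2). This gives $x_M\,mJ(\delta)\ge1$. Hence $c(\theta)\ge(d/m-1)\Delta/(mJ(\delta))=(d-m)\Gamma(\Delta)$. ∎

### A.2 A convexity property

**Lemma 1.** *The function $\sqrt J$ is convex on $[0,1)$. Consequently $\Gamma$ is nonincreasing.*

*Proof.* We use the parametrization of [17]. For $z>0$, let
$$V(z)=2\coth z-\frac z{\sinh^2z}-\frac1z,\qquad L(z)=\log\frac z{\sinh z}+z\coth z-\frac{z^2}{\sinh^2z}.$$
Then $V$ increases from $0$ to $2$, and $J(V(z)/2)=L(z)$. Differentiation gives $L'(z)=zV'(z)$ and
$$V''(z)=-\frac{2\,[\sinh^4z+z^4(\cosh2z+2)-2z^3\sinh2z]}{z^3\sinh^4z}.$$
The bracket is positive, because $\sinh^4z>z^4+\frac23z^6$ and
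$$z^4(\cosh2z+2)-2z^3\sinh2z=z^4\Big(2+\sum_{j\ge0}\frac{(2j-3)(2z)^{2j}}{(2j+1)!}\Big)\ge-z^4-\tfrac23z^6.$$
So $V'$ is decreasing and positive, and $L(z)/z^2=\int_0^1sV'(sz)\,ds$ is decreasing. Therefore $d\sqrt L/dV=z/(2\sqrt L)$ is increasing, which proves convexity. Since $J(0)=0$, the ratio $J(\delta)/\delta$ is nondecreasing. ∎

## B Finite-time Analysis of ESCB

### B.1 A concentration inequality

Draw the successive samples of each basic action in advance. Let $\bar Y_{i,s}$ be the average of the first $s$ samples of $i$, and let $Z_i(n)=\max_{s\le n}s\,\mathrm{kl}(\bar Y_{i,s},\theta_i)$. These variables are independent across $i$. By [16, Theorem 1], for $n\ge3$ and $x>0$,
$$\mathbb P[Z_i(n)\ge x]\le2e(x\log n+1)e^{-x}. \tag{8}$$

Fix $T$ and define
$$H=\Lambda+m\max_iZ_i(T),\qquad n_0=\lceil e^{100H}\rceil.$$
Then $H\ge m$, $d\le e^H$ and $d/\Delta_{\min}^2\le e^{2H}$. For all $M$ and $n\le T$,
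$$\sum_{i\in M}t_i(n)\,\mathrm{kl}(\hat\theta_i(n),\theta_i)\le H,\qquad\Big|\sum_{i\in M}(\hat\theta_i(n)-\theta_i)\Big|\le\sqrt H\,\sigma_M(n). \tag{9}$$
The second inequality follows from the first by Pinsker and Cauchy–Schwarz. Moreover, $\log n\le f(n)\le\log n+4H$ for $3\le n\le T$. Hence, for $n\le T$,
$$4(f(n)+H)\le420H\ \text{ if }n<n_0,\qquad4(f(n)+H)\le5\log n\ \text{ if }n\ge n_0. \tag{10}$$

Call round $n$ *regular* if $\xi_{M^\star}(n)\ge\mu^\star$ and $t_i(n)\ge1$ for all $i\in M(n)$. Let $B$ be the number of irregular rounds up to $T$.

**Lemma 2.** *$\mathbb EH^2\le C\Lambda^2$ and $\mathbb EB\le Cd$.*

*Proof.* By (8), $\mathbb P[\max_iZ_i(T)\ge x]\le4ed(\log T)e^{-x/2}$, which gives the first claim.

At most $d$ rounds involve an unsampled action. If $\sum_{i\in M^\star}Z_i(n)\le f(n)$, then $b_{M^\star}(n)\ge\mu^\star$ by definition, and $c_{M^\star}(n)\ge\mu^\star$ as in (9). It remains to sum $p_n=\mathbb P[\sum_{i\in M^\star}Z_i(n)>f(n)]$.

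Let $\ell=\log n\ge16$ and $\lambda=1-1/\ell$. By (8),
$$\mathbb Ee^{\lambda Z_i(n)}\le1+2e(\ell^3+\ell)\le6\ell^3.$$
Independence and $\ell^{4/\ell}\le2$ give
$$p_n\le(6\ell^3)^me^{-\lambda f(n)}\le(e/n)(12/\ell)^m.$$
For $m\ge2$ this is at most $C/(n\ell^2)$. For $m=1$, (8) gives $p_n\le C/(n\ell^2)$ directly. Thus $\sum_np_n\le C$. ∎

### B.2 Bounds on the indexes

To treat both algorithms together, define
$$\text{ESCB-1: }\ h_i=1-\theta_i,\ \ v_i(\delta)=(\theta_i+\delta)(1-\theta_i);\qquad\text{ESCB-2: }\ h_i=\infty,\ \ v_i(\delta)=1.$$
For $0<\delta\le h_i$ let $g_i(\delta)=\delta^2/v_i(\delta)$, and let $g_i(0)=0$. Then $g_i(\delta)\ge\delta^2$, the ratio $g_i(\delta)/\delta$ is nondecreasing, and $g_i(\delta)/\delta^2$ is nonincreasing. The function $\kappa_i(r)=v_i(\min\{r,h_i\})/r$ is nonincreasing, and $\kappa_i(\Delta_i)=\kappa_i$. Set
$$\beta_M(t,F)=\sup\Big\{\sum_{i\in M}\delta_i:\ 0\le\delta_i\le h_i,\ \sum_{i\in M}t_ig_i(\delta_i)\le F\Big\}\le\Big(F\sum_{i\in M}\frac1{t_i}\Big)^{1/2}. \tag{11}$$

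**Lemma 3.** *For all $M$ and $n\le T$:*

*(i) $\xi_M(n)\le\mu_M+\beta_M\big(t(n),4(f(n)+H)\big)$.*

*(ii) If $f(n)\ge4H$, then $\xi_M(n)\ge\mu_M+\frac12\beta_M\big(t(n),f(n)/2\big)$.*

*Proof.* For ESCB-2, $\beta_M(t(n),F)=\sqrt{2F}\,\sigma_M(n)$, and both statements follow from (9). Consider ESCB-1.

*First statement.* For $x<y$ let $D(x,y)=D(y,x)=(y-x)/\sqrt{y(1-x)}$, and let $D(x,x)=0$. This quantity increases when the interval $[x,y]$ is enlarged. Also, $D(x,y)\le D(x,p)+D(p,y)$ for $p\in[x,y]$, because the denominators on the right are smaller. So $D$ satisfies the triangle inequality.

The formula $\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{z(1-z)}dz$ gives $\mathrm{kl}\ge D^2/2$. Let $q$ attain $b_M(n)$, and put $\delta_i=(q_i-\theta_i)^+$. Then
$$g_i(\delta_i)\le D(\theta_i,q_i)^2\le4\,\mathrm{kl}(\hat\theta_i(n),\theta_i)+4\,\mathrm{kl}(\hat\theta_i(n),q_i).$$
Multiply by $t_i(n)$, sum over $M$, and use (9).

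*Second statement.* For distributions $P,P',Q$, Jensen's inequality gives
$$\mathrm{KL}(P\|Q)-2\,\mathrm{KL}(P\|P')=\mathbb E_P\log\frac{P'^2}{PQ}\le\log\big(1+\chi^2(P'\|Q)\big),$$
provided $\mathrm{KL}(P\|P')<\infty$. Let $\delta$ be feasible for $\beta_M(t(n),f(n)/2)$, and put $q_i=\theta_i+\delta_i/2$. When $\delta_i>0$ we have $q_i(1-q_i)\ge v_i(\delta_i)/4$, so the $\chi^2$ divergence $(q_i-\theta_i)^2/(q_i(1-q_i))$ is at most $g_i(\delta_i)$. Hence
$$\mathrm{kl}(\hat\theta_i(n),q_i)\le2\,\mathrm{kl}(\hat\theta_i(n),\theta_i)+g_i(\delta_i).$$
The sum weighted by $t_i(n)$ is at most $2H+f(n)/2\le f(n)$. Thus $q$ is feasible for $b_M(n)$. ∎

**Lemma 4.** *For every $n\in[n_0,T]$ there is a round $k\in(n/2,n]$ such that*
$$\max_M\xi_M(k)\le\mu^\star+\Delta_{\min}/\log^2n.$$
*This round satisfies $f(k)\ge\log n-1\ge4H$.*

*Proof.* Since $n\ge4d$, at least $n/4$ rounds $k\in(n/2,n]$ involve no unsampled action. Over these rounds,
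$$\sum_k\sum_{i\in M(k)}\frac1{t_i(k)}\le d(1+\log n)\le2d\log n.$$
For one of them the inner sum is at most $8d\log n/n$. By Lemma 3(i), (10) and (11),
$$\xi_{M(k)}(k)-\mu^\star\le\sqrt{40d/n}\,\log n\le\sqrt{40}\,\Delta_{\min}n^{-0.49}\log n.$$
This is at most $\Delta_{\min}/\log^2n$, because $\log n\ge100$. ∎

### B.3 Proof of Theorem 1

By Lemma 2, the theorem follows from the next pathwise bound.

**Lemma 5.** *For all $n\le T$,*
$$\sum_{k\le n}\Delta_{M(k)}\le C\Big(\log n\sum_{i\in N}\kappa_i+\frac{dH\log(2m)}{\Delta_{\min}}+B\Delta_{\max}\Big).$$

*Proof.* Irregular rounds cost at most $B\Delta_{\max}$. Consider a regular round $k$ with $M=M(k)\ne M^\star$ and counts $t=t(k)$. Let $F\ge4(f(k)+H)$. Lemma 3(i) gives $\beta_M(t,F)\ge\Delta_M$. Scaling down a maximizer, we find $\delta$ with
$$0\le\delta_i\le h_i,\qquad\sum_{i\in M}\delta_i=\Delta_M,\qquad\sum_{i\in M}t_ig_i(\delta_i)\le F. \tag{12}$$

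**Step 1: rounds before $n_0$.** Here we accept a factor $\log m$, as in [5]. Take $F=420H$, and note that $\sum_it_i\delta_i^2\le F$.

Actions with $\delta_i\le\Delta_M/(4m)$ contribute at most $\Delta_M/4$ to $\sum_i\delta_i$. So do actions with $t_i\delta_i>4F/\Delta_M$. The remaining actions contribute at least $\Delta_M/2$, and each satisfies
$$t_i\le\frac{16mF}{\Delta_{\min}^2},\qquad\delta_i\le\min\Big\{\sqrt{F/t_i},\ \frac{4F}{\Delta_{\min}t_i}\Big\}.$$
Each selection of $i$ increases $t_i$ by one. These rounds therefore cost at most
$$2d\int_0^{16mF/\Delta_{\min}^2}\min\Big\{\sqrt{F/t},\frac{4F}{\Delta_{\min}t}\Big\}dt=\frac{8dF(2+\log m)}{\Delta_{\min}}.$$

**Step 2: one later round.** Let $n_j=n_0^{2^j}$. Epoch $j$ consists of the rounds $k\le T$ in $[n_j,n_{j+1})$. Fix a nonempty epoch, and set $s=t(n_j)$ and $F=10\log n_j$. This choice of $F$ is allowed by (10). Lemma 4 at $n_j$ and Lemma 3(ii) give
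$$\beta_{M'}(s,F/24)\le2\Delta_{M'}+\Delta_{\min}/5000\qquad\forall M'\in\mathcal M. \tag{13}$$
Split the actions with $\delta_i>0$ in (12) into five classes. Classes (b)–(e) are subsets of $M^\circ$.

(a) *$i\in M^\star$.* The vector $\delta/24$, restricted to this class, is feasible for $\beta_{M^\star}(s,F/24)$. By (13), the class contributes at most $\Delta_M/8$.

(b) *$\delta_i\le h_i/24$ and $t_i>24^3s_i$.* Over this class, $\sum s_ig_i(24\delta_i)\le24^2\sum s_ig_i(\delta_i)\le F/24$. By (13), $24\sum\delta_i\le3\Delta_M$. The class contributes at most $\Delta_M/8$.

(c) *$\delta_i\le h_i/24$ and $t_i\le24^3s_i$.* The AM–GM inequality and $\delta_i\le\min\{\Delta_M,h_i\}$ give
$$\delta_i\le\frac{\Delta_M}{8F}t_ig_i(\delta_i)+\frac{2F\kappa_i(\Delta_M)}{t_i}.$$
The first terms sum to at most $\Delta_M/8$.

(d) *$\delta_i>h_i/24$ and $t_i>192F/\Delta_M$.* This class and the next occur only for ESCB-1. Here $g_i(\delta_i)\ge\delta_i^2/h_i\ge\delta_i/24$, so $\delta_i\le\Delta_Mt_ig_i(\delta_i)/(8F)$. The class contributes at most $\Delta_M/8$.

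(e) *$\delta_i>h_i/24$ and $t_i\le192F/\Delta_M$.* Here we use $\delta_i\le h_i$.

Altogether,
$$\frac{\Delta_M}2\le\sum_{i\in(c)}\frac{2F\kappa_i(\Delta_M)}{t_i}+\sum_{i\in(e)}h_i. \tag{14}$$

**Step 3: summation.** Fix $i\in N$. In the rounds of the epoch where $i$ is in class (c), its counts are distinct positive integers in $[s_i,24^3s_i]$. Their reciprocals sum to at most $1+3\log24\le11$. Also, $\kappa_i(\Delta_M)\le\kappa_i$.

When $i$ is in class (e), we have $\Delta_M\ge r:=\max\{\Delta_i,h_i/24\}$. So there are at most $192F/r$ such rounds. Since $\theta_i+r\ge1/24$, we have $h_i/r\le24\kappa_i(r)\le24\kappa_i$.

The regular rounds of epoch $j$ therefore cost at most $C\log n_j\sum_i\kappa_i$. Finally, $\sum_{j:n_j\le n}\log n_j\le2\log n$. ∎

We record a consequence for ESCB-2. Every round in $[n_0,T]$ is regular: Lemma 3(ii) gives optimism, and the finite indexes in Lemma 4 show that all actions have been sampled. Since $\kappa_i(\Delta_M)=1/\Delta_M$, (14) yields
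$$\sum_{k\in\text{epoch }j}\Delta_{M(k)}^2\le440\,d\log n_j. \tag{15}$$

## C Regret Analysis of ESCB-1

### C.1 Proof of Theorem 2

In this proof, $C'$ and the $O(\cdot)$ terms may depend on the instance.

**Step 1: a fluid limit.** By Lemma 2, $\mathbb E(H+B)=O(\log\log T)$. By Markov's inequality and Lemma 5, the event $\{H+B>\sqrt{\log T}\}$ contributes $o(\log T)$ to $R(T)$.

Take any sequence of horizons $T\to\infty$, and for each horizon a sample path with $H+B\le\sqrt{\log T}$. It suffices to prove that every limit point of $\sum_{n\le T}\Delta_{M(n)}/\log T$ is at most $\bar c(\theta)$. Pass to a subsequence converging to a given limit point.

For $M\ne M^\star$ and $\tau\in[0,1]$, let
$$x_M^T(\tau)=\frac{\#\{n<\lceil T^\tau\rceil:M(n)=M\}}{\log T}.$$
These functions are nondecreasing, and Lemma 5 gives $x_M^T(\tau)\le C'\tau+o(1)$. By Helly's selection theorem, a further subsequence converges pointwise to nondecreasing functions $x_M$ with $0\le x_M(\tau)\le C'\tau$. The given limit point equals $\sum_M\Delta_Mx_M(1)$.

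Write $w(\tau)=w(x(\tau))$. We use four facts:

- For $i\in N$, $t_i(\lceil T^\tau\rceil)/\log T\to w_i(\tau)$.
- For $j\in M^\star$ and $n\le T$, $t_j(n)\ge n-O(\log T)$.
- For all $i$ and $n\le T$, $2t_i(n)(\hat\theta_i(n)-\theta_i)^2\le H=o(\log T)$.
- For fixed $s>0$, $n_0\le T^s$ once $T$ is large.

**Step 2: increments.** Let $0<s\le s'<\tau\le1$, and suppose that $y=x_M(\tau)-x_M(s')>0$. We claim that
$$I_M\big(w(s')+y\mathbf 1-w(s)\big)\le\tau-s. \tag{16}$$

Let $n$ be the last round before $\lceil T^\tau\rceil$ in which $M$ is selected. For large $T$ we have $n\ge T^{s'}\ge n_0$. Hence $b_M(n)\ge b_{M^\star}(n)\ge\mu^\star$ by Lemma 3(ii). Moreover,
$$\liminf\frac{t_i(n)}{\log T}\ge w_i(s')+y>0\quad(i\in M^\circ),\qquad\frac{t_j(n)}{\log T}\to\infty\quad(j\in M^\star).$$
In particular, $\hat\theta_i(n)\to\theta_i$ for all $i\in M$.

Let $q$ be a limit point of the maximizers defining $b_M(n)$. We have $f(n)\le(\tau+o(1))\log T$. Pinsker's inequality forces $q_j=\theta_j$ on $M\cap M^\star$. By lower semicontinuity of $\mathrm{kl}$,
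$$\sum_{i\in M^\circ}(q_i-\theta_i)\ge\Delta_M,\qquad\sum_{i\in M^\circ}(w_i(s')+y)\,\mathrm{kl}(\theta_i,q_i)\le\tau. \tag{17}$$
All these divergences are thus finite. We next show that the same $q$ satisfies
$$\sum_{i\in M^\circ}w_i(s)\,\mathrm{kl}(\theta_i,q_i)\ge s. \tag{18}$$

Suppose not. Some coordinate has $q_i>\theta_i$, and finiteness gives $q_i<1$. Increase it slightly to obtain $q'$ with finite divergences such that
$$\sum_{i\in M^\circ}(q_i'-\theta_i)>\Delta_M,\qquad\sum_{i\in M^\circ}w_i(s)\,\mathrm{kl}(\theta_i,q_i')<s.$$
Let $k$ be the round given by Lemma 4 for $\lceil T^s\rceil$. If $0<\theta_i<1$, then $0<q'_i<1$ and, for every $p$,
$$\mathrm{kl}(p,q_i')=\mathrm{kl}(\theta_i,q_i')+\mathrm{kl}(p,\theta_i)+(p-\theta_i)\log\frac{\theta_i(1-q_i')}{q_i'(1-\theta_i)}.$$
If $\theta_i\in\{0,1\}$, then $\hat\theta_i(k)=\theta_i$ or $t_i(k)=0$. In both cases, (9) gives, for $i\in M^\circ$,
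$$t_i(k)\,\mathrm{kl}(\hat\theta_i(k),q_i')\le t_i(k)\,\mathrm{kl}(\theta_i,q_i')+H+O\big(\sqrt{t_i(k)H}\big)\le\big(w_i(s)\,\mathrm{kl}(\theta_i,q_i')+o(1)\big)\log T.$$
Since $f(k)\ge s\log T-1$, the vector equal to $q'$ on $M^\circ$ and to $\hat\theta(k)$ on $M\cap M^\star$ is eventually feasible for $b_M(k)$. Also, $\hat\theta_j(k)\to\theta_j$ on $M^\star$. Hence $\liminf b_M(k)>\mu^\star$, which contradicts Lemma 4.

This proves (18). Subtracting it from the second inequality of (17) gives (16).

**Step 3: differentiation.** The function $I_M$ is nondecreasing and positively homogeneous. Taking $s'=s$ in (16) gives
$$x_M(\tau)-x_M(s)\le(\tau-s)/I_M(\mathbf 1).$$
Pinsker's inequality gives $I_M(\mathbf 1)\ge2\Delta_M^2/m$. Since $x_M$ is also continuous at $0$, it is Lipschitz on $[0,1]$.

Let $\tau\in(0,1)$ be a point where every $x_M$ is differentiable, and suppose $\dot x_M(\tau)>0$. Apply (16) to the three times $\tau-\varepsilon$, $\tau$ and $\tau+\varepsilon^2$. By monotonicity,
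$$I_M\big(w(\tau)-w(\tau-\varepsilon)\big)\le\varepsilon+\varepsilon^2.$$
On $M^\circ$ we have $\dot w_i(\tau)>0$ and $w_i(\tau)-w_i(\tau-\varepsilon)=(1+o(1))\,\varepsilon\,\dot w_i(\tau)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $I_M(\dot w(\tau))\le1$.

Thus $\dot x(\tau)$ is feasible in (4) for almost every $\tau$. It follows that
$$\sum_M\Delta_Mx_M(1)=\int_0^1\sum_M\Delta_M\dot x_M(\tau)\,d\tau\le\bar c(\theta).$$

**Step 4: bounding $\bar c(\theta)$.** Let $x$ be feasible in (4), let $w=w(x)$, and suppose $x_M>0$. Take a minimizer $q$ for $I_M(w)$, and scale down the positive parts of $q_i-\theta_i$. This gives $\delta_i\ge0$ on $M^\circ$ with
$$\sum_i\delta_i=\Delta_M,\qquad\sum_iw_ik_i\le1,\qquad\text{where }k_i=\mathrm{kl}(\theta_i,\theta_i+\delta_i).$$
For any $\alpha_i\ge0$, Cauchy–Schwarz gives
$$\Big(\sum_{i\in M^\circ}\sqrt{\alpha_ik_i}\Big)^2\le\sum_{i\in M^\circ}\frac{\alpha_i}{w_i}. \tag{19}$$

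First take $\alpha_i=\delta_i^2/k_i$, with $\alpha_i=0$ if $\delta_i=0$. We have $\alpha_i/\Delta_M\le K_i$. This is immediate if $\delta_i\le\Delta_i$. Otherwise, convexity of $\mathrm{kl}$ gives
$$\alpha_i/\Delta_M\le\delta_i/k_i\le\Delta_i/\mathrm{kl}(\theta_i,\theta_i+\Delta_i)\le K_i.$$
So (19) yields $\Delta_M\le\sum_{i\in M^\circ}K_i/w_i$.

Next take $\alpha_i=1$. Pad $\delta$ with zeros to length $m$. By Lemma 1,
$$\sum_i\sqrt{k_i}\ge\sum_i\sqrt{J(\delta_i)}\ge m\sqrt{J(\Delta_M/m)}.$$
So (19) yields $\Delta_M\le\Gamma(\Delta_M)\sum_{i\in M^\circ}1/w_i\le\sum_{i\in M^\circ}\Gamma(\Delta_i)/w_i$.

Multiply either bound by $x_M$, sum over $M$, and use $\sum_{M\ni i}x_M=w_i$. ∎

### C.2 Proof of Corollary 1

ESCB-1 is uniformly good. Indeed, Lemmas 2 and 3 do not use uniqueness of $M^\star$, if $\Delta_{\min}$ denotes the smallest positive gap. In regular rounds they give $\Delta_{M(n)}^2\le4(f(T)+H)\sum_{i\in M(n)}1/t_i(n)$. Summing shows that $R(T)=O(\log^2T)$ for every $\theta$.

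The lower bound (2), Theorem 2 and Lemma 1 now give
$$c(\theta)\le\limsup_{T\to\infty}\frac{R(T)}{\log T}\le(d-m)\Gamma(\Delta)$$
whenever $\Delta_{\min}\ge\Delta$. Both inequalities are equalities on the instance of Proposition 1. ∎

## D Regret Analysis of ESCB-2

### D.1 Proof of Theorem 3

Let $\mathcal E$ be the random variable inside the expectation in (6). Define
$$Q(n)=\sum_{k<n}\Delta_{M(k)}^2=\sum_{k<n}\gamma_{M(k)}+\sum_{i\in N}u_it_i(n).$$
A regular round $k<n_0$ satisfies $\Delta_{M(k)}^2\le420H\sum_{i\in M(k)}1/t_i(k)$. Hence
$$Q(\min\{n_0,T\})\le m^2B+CdH^2. \tag{20}$$
If $T<n_0$, then $\mathcal E\le Q(T)+50dH\le m^2B+CdH^2$. Assume now that $T\ge n_0$.

**Step 1: two inequalities.** For $n\in[n_0,T]$, write $\ell=\log n$ and set
$$a_n=(\sqrt\ell-3\sqrt H)^2,\qquad r_i(n)=2u_it_i(n)/a_n.$$
The sequence $a_n$ is increasing, and $0.49\ell\le a_n\le\ell$. By Lemma 4 and (9),
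$$(\sqrt\ell-2\sqrt H)\,\sigma_M(n)\le\Delta_M+\Delta_{\min}/\ell^2\qquad\forall M. \tag{21}$$
For $M\ne M^\star$, dividing by $1+\ell^{-2}$ gives $a_n\sigma_{M^\circ}(n)^2\le\Delta_M^2$. So the vector $(a_n/(2t_i(n)))_{i\in N}$ is feasible in (5). By optimality of $u$,
$$\sum_{i\in N}\log r_i(n)\ge0. \tag{22}$$

Now suppose $M=M(n)\ne M^\star$. The round is regular, so (9) gives
$$\Delta_M\le(\sqrt\ell+3\sqrt H)\big(\sigma_{M^\circ}(n)+\sigma_{M^\star}(n)\big).$$
By (21), the term involving $M^\star$ is at most $2\Delta_M/\ell^2$. Hence $\Delta_M\le(\sqrt\ell+4\sqrt H)\,\sigma_{M^\circ}(n)$, and
$$a_n\sigma_{M^\circ}(n)^2\ge\big(1-14\sqrt{H/\ell}\big)\Delta_M^2.$$
For $i\in M^\circ$ we have $1/(2t_i(n))\le\sigma_{M^\circ}(n)\le m/\sqrt{a_n}\le2H/\sqrt\ell$. Using $\log(1+1/t)\ge t^{-1}(1-1/(2t))$, we obtain
$$\frac{a_n}2\sum_{i\in M^\circ}\log\Big(1+\frac1{t_i(n)}\Big)\ge\Big(1-\frac{16H}{\sqrt\ell}\Big)\Delta_M^2. \tag{23}$$

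**Step 2: a potential.** With $\phi(r)=r-1-\log r\ge0$, define
$$\Phi(n)=Q(n)-\frac{a_n}2\sum_{i\in N}\big(1+\log r_i(n)\big)=\sum_{k<n}\gamma_{M(k)}+\frac{a_n}2\sum_{i\in N}\phi(r_i(n)).$$
By (22), $\Phi(n_0)\le Q(n_0)$.

To pass from $n$ to $n+1\le T$, first update $Q$ and the counts while keeping $a=a_n$. By (23), the potential increases by at most $16H\Delta_{M(n)}^2/\sqrt{\log n}$. Then increase $a$ to $a_{n+1}$. The derivative with respect to $a$ is
$$-\frac12\sum_{i\in N}\log\frac{2u_it_i(n+1)}a,$$
which is nonpositive for $a\le a_{n+1}$, by (22) at $n+1$. Summing over epochs with (15), and using (20), gives
$$\Phi(T)\le\bar\Phi:=C\big(m^2B+dH^2+dH\sqrt{\log T}\big).$$

**Step 3: conclusion.** For all $r>0$ we have $|r-1|\le\phi(r)+\sqrt{2\phi(r)}$. This follows from $\phi(r)\ge(\log r)^2/2$ for $r\ge1$, and from $\phi(r)\ge(1-r)^2/2$ for $r\le1$. Also, $0\le\log T-a_T\le6\sqrt{H\log T}$. By Cauchy–Schwarz,
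$$\mathcal E\le\bar\Phi+\sqrt{d\,\bar\Phi\log T}+3d\sqrt{H\log T}.$$
This bound also covers the case $T<n_0$.

Lemma 2 gives $\mathbb E\bar\Phi\le Cd(\Lambda^2+\Lambda\sqrt{\log T})$. Jensen's inequality and $\Lambda\sqrt{\log T}\le G(T)$ then yield (6).

Finally, for $M\ne M^\star$,
$$\Delta_M=\frac{\sum_{i\in M^\circ}u_i+\gamma_M}{\Delta_M}\le\sum_{i\in M^\circ}\frac{u_i}{\Delta_i}+\frac{\gamma_M}{\Delta_{\min}}.$$
Hence $\sum_{n<T}\Delta_{M(n)}\le\sum_{i\in N}\frac{\log T}{2\Delta_i}+\mathcal E/\Delta_{\min}$. The last round costs at most $m\le\Lambda^2/\Delta_{\min}$. This proves (7). ∎

### D.2 Proof of Corollary 2

**Upper bound.** Let $x$ be feasible in (2), and let $w=w(x)$. Consider $M\ne M^\star$ with $\gamma_M=0$, and set $\delta_i=u_i/\Delta_M$ on $M^\circ$. These numbers sum to $\Delta_M$. Since $u_i\le\Delta_i^2$, we have $\delta_i\le\sqrt{u_i}\le\Delta_i$.

Apply (2) with $\lambda_i=\theta_i+(1+\eta)\delta_i$ on $M^\circ$ and $\lambda_i=\theta_i$ elsewhere, and let $\eta\downarrow0$. This gives $1\le2\rho\sum_iw_i\delta_i^2$. Multiplying by $\Delta_M$,
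$$\Delta_M\le2\rho\sum_{i\in M^\circ}w_iu_i^{3/2}.$$
By (6), arms with $\gamma_M>0$ are selected $o(\log T)$ times in expectation, and $\mathbb Et_i(T)\sim\log T/(2u_i)$. Therefore
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\rho\sum_{i\in N}w_i\sqrt{u_i}=\rho\sum_Mx_M\sum_{i\in M^\circ}\sqrt{u_i}\le\rho\sqrt m\sum_Mx_M\Delta_M.$$
The last step uses Cauchy–Schwarz and the constraints of (5). Take the infimum over $x$.

**Tightness.** Let $d=2m$ and $M^\star=[m]$. The other arms are $N$ itself and the $m$ arms $(M^\star\setminus\{1\})\cup\{i\}$ for $i\in N$. Fix $b>\sqrt m$ and a small $\eta>0$. Set
$$\theta_i=\tfrac12\ \ (i\in N),\qquad\theta_1=\tfrac12+\eta,\qquad\theta_2=\dots=\theta_m=\tfrac12+\frac{(b-1)\eta}{m-1}.$$
The arm $N$ has gap $b\eta$, and the other suboptimal arms have gap $\eta$. Thus $u_i=\eta^2$ and $\gamma_N>0$. By (6), $R(T)/\log T\to m/(2\eta)$.

By Pinsker's inequality, the allocation with $x_N=1/(2\eta^2)$ and all other coordinates zero is feasible in (2). So $c(\theta)\le b/(2\eta)$. The ratio of the two sides in the corollary is at least $\sqrt m/(\rho b)$. This tends to $1$ as $\eta\downarrow0$ and $b\downarrow\sqrt m$. ∎
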